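\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\SAR}{\ensuremath{\mathtt{SARound}}}
\newcommand{\FR}{\ensuremath{\mathtt{FloorRd}}}

\begin{document}

\title{A Direct Proof of the $\frac14$-Approximation Guarantee of SARound in Vehicular Edge Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Vehicular Edge Computing (VEC), a scheduler assigns real-time tasks to roadside units and divides the bandwidth and computing capacity of each unit among them. Gao and Easwaran showed that, for nonnegative utilities, their algorithm \SAR{} obtains at least $\frac14$ of the maximum total utility. Their proof is a local-ratio induction that decomposes the utility vector and partitions two solutions at every layer of a recursion. We give a simpler, self-contained proof of the same theorem, for the same algorithm and under the same assumptions. We attach a single number to each possible assignment and read one identity off the algorithm. Summing this identity over the output and over an optimal solution gives the theorem, together with a short rounding bound that we also prove. We then show that the guarantee of \SAR{} cannot be raised above $\frac14$, even for two roadside units and six tasks.
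\end{abstract}

\section{Introduction}
Vehicular Edge Computing (VEC) lets a vehicle hand demanding tasks, such as object detection, to a nearby Roadside Unit (RSU). An offloaded task needs wireless bandwidth to upload its data and computing capacity to finish on time. Every RSU has a limited supply of both, and a task can often trade one for the other. Choosing the RSU and the two allocations together is known as the Deadline-constrained task Offloading and resource Allocation Problem (DOAP).

DOAP contains the knapsack problem and is therefore NP-hard. For the objective of total utility, Gao and Easwaran first gave a $\frac16$-approximation algorithm \cite{gao2025local}, and then the $\frac14$-approximation algorithm \SAR{} \cite[Theorem~2]{gao2025real}. \SAR{} visits the RSUs recursively. At each RSU it rounds a Linear Program (LP) and lowers the utilities of the tasks it has just selected. When the recursion returns, each task keeps only its last selection.

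The analysis in \cite{gao2025real} follows the recursion. At every layer it writes the current utility vector as a sum of two vectors. It treats one by an induction hypothesis, and the other by partitioning both the computed solution and an optimal solution into three parts. It thus proves an approximation guarantee for each intermediate solution, although only the final one is of interest.

In this paper, we show that the intermediate guarantees are unnecessary. A possible assignment enters exactly one LP, so only its weight in that LP matters. We call this weight its \emph{gain}. The utility of an assignment equals its own gain plus the gains that its task collected earlier, and the theorem follows by summing this identity. Our contributions are the following.
\begin{itemize}
\item We prove the $\frac14$ guarantee for the unmodified \SAR{}, for all nonnegative utilities and all ways of breaking ties (Theorem~\ref{thm:main}). The proof uses no local-ratio induction, submodularity or LP duality. Its only outside fact is that a basic feasible solution of an LP is an extreme point.
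\item We give inputs with two RSUs and six tasks on which the ratio achieved by \SAR{} tends to $\frac14$ (Theorem~\ref{thm:tight}).
\end{itemize}
Section~\ref{sec:related} reviews earlier proofs and credits the ideas that we use. Section~\ref{sec:model} defines the problem. Section~\ref{sec:algorithm} states the algorithm and contains the entire proof. Section~\ref{sec:tight} gives the worst-case inputs, and Section~\ref{sec:conclusion} concludes.

\section{Related Works}\label{sec:related}
To our knowledge, \cite{gao2025real} contains the only earlier proof written for \SAR{}. Later work on DOAP with task forwarding also argues by local-ratio induction \cite{gao2026fault}. However, the two ingredients of the theorem, (i) rounding an LP for one bin and (ii) filling several bins in sequence, have a longer history.

For (i), rounding down a basic solution goes back at least to Frieze and Clarke \cite{frieze1984}. Patt-Shamir and Rawitz \cite{patt2012} applied it to the multiple-choice multidimensional knapsack problem by counting positive variables in the slack form, and \cite{gao2025real} follows them. We obtain the same fact from the standard perturbation argument for extreme points. We then bound the loss per task, so the fractional variables need not be listed.

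For (ii), it is known that a $\frac1\alpha$-approximation for one bin yields a $\frac1{\alpha+1}$-approximation for many. Cohen, Katzir and Raz \cite{cohen2006} proved this for the Generalized Assignment Problem by local ratio, with essentially the recursion used in \SAR{}. Goundan and Schulz \cite{goundan2007} derived it for separable assignment problems by extending the locally greedy analysis of Fisher, Nemhauser and Wolsey \cite{fisher1978}. That route needs a submodular function on bin configurations and a theorem about greedy maximization. Chekuri and Gamzu \cite[Lemma~A.1]{chekuri2009} gave a direct proof for items whose value is the same in every bin and which are never reassigned. Neither condition holds for \SAR{}.

The arguments closest to ours concern other problems. Berman and DasGupta \cite{berman2000} analyzed a two-phase interval scheduling algorithm by comparing both its output and the optimum with the total residual value of all tentative selections. We borrow this idea. Dobzinski, Nisan and Schapira \cite{dobzinski2010} used similar accounting, in terms of rising item prices, for a greedy auction with exact demand queries.

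We therefore claim no new general technique. Our observation is that this accounting applies directly to the weights that \SAR{} computes. A proof through submodular functions or auctions would first have to determine those weights, and then translate the problem and carry out the general analysis. We show that once the weights are written down, in Eq.~\eqref{eq:key}, only a summation remains.

\section{System Model and Problem Formulation}\label{sec:model}
We use the model of \cite{gao2025real}; Table~\ref{tab:notation} lists the notation. There are tasks $n_1,\dots,n_N$ and RSUs $m_1,\dots,m_M$. RSU $m_k$ has $B_k$ resource blocks (RBs) of bandwidth and $C_k$ computing units (CUs). Let $B=\max_k B_k$ and $C=\max_k C_k$.

\begin{definition}[Service Instance]\label{def:instance}
A service instance $\ell=\langle n_i,m_k,b_\ell,c_\ell\rangle$ consists of a task, an RSU accessible to it, and nonnegative integer allocations of $b_\ell\le B_k$ RBs and $c_\ell\le C_k$ CUs with which the task meets its deadline. It has a utility $u(\ell)\ge0$.
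\end{definition}

Let $\cL$ be the set of all service instances, $\cL_i$ those of task $n_i$, and $\cL^k$ those on RSU $m_k$. For a function $f$ on instances and a set $\mathcal A$, we write $f(\mathcal A)=\sum_{\ell\in\mathcal A}f(\ell)$, so $f(\emptyset)=0$. A set of instances is \emph{feasible} if it contains at most one instance of each task and uses at most $B_k$ RBs and $C_k$ CUs on each RSU $m_k$. The problem is
\[
(\mathbf P)\qquad \max\{u(\cQ)\mid \cQ\subseteq\cL \text{ is feasible}\}.
\]
Written with indicator variables, this is the integer program $\mathbf{P_{ILP}}$ of \cite{gao2025real}. Deadlines and accessibility only determine the set $\cL$, and play no further part.

The LP relaxation for the single RSU $m_k$ has as its feasible region the polytope $\cZ^k$ of all vectors $\mathbf z=(z_\ell)_{\ell\in\cL^k}\ge0$ with
\begin{subequations}
\begin{gather}
\textstyle\sum_{\ell\in\cL^k}b_\ell z_\ell\le B_k,\qquad \sum_{\ell\in\cL^k}c_\ell z_\ell\le C_k,\label{eq:resource}\\
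\textstyle\sum_{\ell\in\cL_i\cap\cL^k}z_\ell\le1\qquad(i=1,\dots,N).\label{eq:task}
\end{gather}
\end{subequations}
A subset of $\cL^k$ is feasible exactly when its indicator vector lies in $\cZ^k$. A basic feasible solution is an extreme point of $\cZ^k$, i.e., it is not the midpoint of two distinct points of $\cZ^k$ \cite[Ch.~2]{bertsimas1997}.

\begin{table}[t]
\caption{Notation}\label{tab:notation}
\centering
\begin{tabular}{cl}
\toprule
symbol & meaning\\
\midrule
$\cL_i$, $\cL^k$ & instances of task $n_i$; instances on RSU $m_k$\\
$u(\ell)$ & utility of instance $\ell$\\
$\cZ^k$ & LP polytope of RSU $m_k$\\
$w^k(\ell)$ & weight of $\ell$ in layer $k$ of the recursion\\
$w(\ell)$ & gain of $\ell$, equal to $w^k(\ell)$ for $\ell\in\cL^k$\\
$\cF^k$, $\cF$ & candidates chosen in layer $k$; all candidates\\
$\cS$, $\cQ$ & output of \SAR{}; an optimal solution\\
\bottomrule
\end{tabular}
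\end{table}

\section{Analysis of the Separate Assignment Rounding Algorithm}\label{sec:algorithm}

\subsection{The Algorithm}
Algorithm~\ref{alg:saround} restates \SAR{}. Its output is $\cS=\SAR(1,\mathbf u)$, where $\mathbf u$ is the vector of utilities. In \cite{gao2025real}, the update is written as a decomposition $\mathbf w^k=\mathbf w_1^k+\mathbf w_2^k$, and $\mathbf w_2^k$ is passed to the next layer. We have written out the entries of that vector. Weights may become negative, and \FR{} returns $\emptyset$ when $\cL^k=\emptyset$.

We call the members of $\cF=\cF^1\cup\dots\cup\cF^M$ \emph{candidates}. The output consists of the last candidate of every task that has one.

\begin{algorithm}[t]
\caption{\SAR{} of Gao and Easwaran \cite{gao2025real}}\label{alg:saround}
\SetKwProg{Fn}{Function}{:}{}
\Fn{$\SAR(k,\mathbf w^k)$}{
 \lIf{$k>M$}{\Return $\emptyset$}
 $\cF^k\leftarrow\FR(\mathbf w^k,\cL^k)$\;
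 $w^{k+1}(\ell)\leftarrow0$ for all $\ell\in\cL^k$\;
 $w^{k+1}(\ell)\leftarrow w^k(\ell)-w^k(\cF^k\cap\cL_i)$ for all $i$ and all $\ell\in\cL_i\setminus\cL^k$\;
 $\cS^{k+1}\leftarrow\SAR(k+1,\mathbf w^{k+1})$\;
 \Return $\cS^{k+1}$ together with the members of $\cF^k$ whose tasks do not occur in $\cS^{k+1}$\;
}
\BlankLine
\Fn{$\FR(\mathbf w,\cL^k)$}{
 $\mathbf z^*\leftarrow$ an optimal basic solution of $\max\{\mathbf w\cdot\mathbf z\mid\mathbf z\in\cZ^k\}$\;
 $\cI\leftarrow\{\ell\in\cL^k\mid z^*_\ell=1\}$\;
 $\ell_{\max}\leftarrow$ an instance of largest weight in $\cL^k$\;
 \leIf{$w(\cI)<w(\ell_{\max})$}{\Return $\{\ell_{\max}\}$}{\Return $\cI$}
}
\end{algorithm}

\subsection{The Approximation Ratio}
We first treat one RSU, and then the whole system.

\begin{theorem}\label{thm:floor}
For any real weights $\mathbf w$ on $\cL^k$, the set $\cF^k$ returned by \FR{} is feasible, contains no instance of negative weight, and satisfies $\mathbf w\cdot\mathbf z\le3w(\cF^k)$ for all $\mathbf z\in\cZ^k$.
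\end{theorem}
\begin{proof}
Setting a coordinate to zero keeps a vector in $\cZ^k$. Hence $\cI$ is feasible and, as $\mathbf z^*$ is optimal, contains no instance of negative weight. The singleton $\{\ell_{\max}\}$ is feasible by Definition~\ref{def:instance}, and is returned only if $w(\ell_{\max})>w(\cI)\ge0$. This gives the first two claims.

Call a task \emph{split} if it has an instance $\ell$ with $0<z^*_\ell<1$. We may multiply all coordinates of such a task by $1-t$ and then add $t$ to coordinate $\ell$. This moves $\mathbf z^*$ along a nonzero direction, and preserves nonnegativity and \eqref{eq:task} for small $t$ of either sign. Suppose three tasks were split. Their directions have disjoint supports, and any three vectors in $\mathbb R^2$ are dependent, so some combination $\mathbf d\ne0$ of the directions changes neither sum in \eqref{eq:resource}. Then $\mathbf z^*\pm\epsilon\mathbf d\in\cZ^k$ for small $\epsilon>0$, which is impossible for an extreme point. So at most two tasks are split.

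The number $W=w(\cF^k)\ge0$ is at least $w(\cI)$ and at least every single weight. The unsplit tasks together contribute $w(\cI)\le W$ to $\mathbf w\cdot\mathbf z^*$, and by \eqref{eq:task} each split task contributes at most $W$. Thus $\mathbf w\cdot\mathbf z\le\mathbf w\cdot\mathbf z^*\le3W$.
\end{proof}

\begin{theorem}\label{thm:main}
\SAR{} returns a feasible set $\cS$ with $u(\cS)\ge\frac14u(\cQ)$, where $\cQ$ is an optimal solution of $\mathbf P$.
\end{theorem}
\begin{proof}
The set $\cS$ is feasible because it has at most one instance of each task and $\cS\cap\cL^k\subseteq\cF^k$ for all $k$.

Define the \emph{gain} of $\ell\in\cL^k$ as $w(\ell)=w^k(\ell)$. The weight of an instance $\ell\in\cL_i\cap\cL^k$ starts at $u(\ell)$, and each layer $j<k$ subtracts $w(\cF^j\cap\cL_i)$ from it. Therefore
\begin{equation}\label{eq:key}
u(\ell)=w(\ell)+\sum_{j<k}w(\cF^j\cap\cL_i).
\end{equation}

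If $\ell$ is the last candidate of $n_i$, the right side of \eqref{eq:key} is exactly $w(\cF\cap\cL_i)$. Summing over $\cS$ gives $u(\cS)=w(\cF)$.

For any $\ell\in\cL_i$, the right side is at most $w(\ell)+w(\cF\cap\cL_i)$, since candidates have nonnegative gains. Summing over $\cQ$, which has at most one instance of each task, gives
\[
u(\cQ)\le w(\cQ)+w(\cF)\le3w(\cF)+w(\cF)=4u(\cS).
\]
The second inequality is Theorem~\ref{thm:floor}, applied for each $k$ to the indicator vector of $\cQ\cap\cL^k$.
\end{proof}

\textbf{Discussion.} The proof is now complete. The same summation has two further consequences.

First, the guarantee holds against the LP relaxation of $\mathbf P$. Let $\mathbf y\ge0$ satisfy \eqref{eq:resource} for every $k$, and $\sum_{\ell\in\cL_i}y_\ell\le1$ for every $i$. Multiplying the bound $u(\ell)\le w(\ell)+w(\cF\cap\cL_i)$ by $y_\ell$ and summing gives $\mathbf u\cdot\mathbf y\le\mathbf w\cdot\mathbf y+w(\cF)\le4u(\cS)$.

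Second, as in \cite{cohen2006}, another single-RSU routine can take the place of \FR{}. A feasible subset of $\cL^k$ of maximum total gain contains no negative gain, and using it replaces the factor $3$ by $1$. The modified algorithm is thus a $\frac12$-approximation. The usual knapsack dynamic program finds such a subset. It has $\mathcal O(NBC)$ states, given by the number of tasks considered and the two remaining capacities, and it tries $\mathcal O(BC)$ instances in each. If the sum in \eqref{eq:key} is stored for each task, the total is $\mathcal O(MN(BC)^2)$ arithmetic operations, which is pseudo-polynomial.

\section{Worst-Case Evaluation}\label{sec:tight}
This section shows that the shorter analysis loses nothing in the worst case.

\begin{theorem}\label{thm:tight}
For every integer $t\ge1$, there is an input with two RSUs and six tasks on which every run of \SAR{} satisfies $u(\cS)\le\frac{2t+2}{8t-1}\,u(\cQ)$. Hence no constant larger than $\frac14$ is valid in Theorem~\ref{thm:main}.
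\end{theorem}
\begin{proof}
Give both RSUs $3t$ RBs and $3t$ CUs, and let only $n_1$ have access to $m_2$. The instances of positive utility are listed below. Any other instance has utility $0$ and uses at least one RB.
\begin{center}
\begin{tabular}{ccccc}
\toprule
instance & task & RSU & $(b_\ell,c_\ell)$ & $u(\ell)$\\
\midrule
$\ell_1$ & $n_1$ & $m_1$ & $(t,t)$ & $2t+2$\\
$\ell_2$ & $n_2$ & $m_1$ & $(2t,1)$ & $2t+1$\\
$\ell_3$ & $n_3$ & $m_1$ & $(1,2t)$ & $2t+1$\\
$\ell_4,\ell_5,\ell_6$ & $n_4,n_5,n_6$ & $m_1$ & $(t,t)$ & $2t-1$\\
$\ell_7$ & $n_1$ & $m_2$ & $(t,t)$ & $2t+2$\\
\bottomrule
\end{tabular}
\end{center}
The set $\{\ell_4,\ell_5,\ell_6,\ell_7\}$ is feasible, so $u(\cQ)\ge8t-1$.

On $m_1$, the quantity $u(\ell)-b_\ell-c_\ell$ equals $2$ for $\ell_1$, equals $0$ for $\ell_2$ and $\ell_3$, and is negative otherwise. Thus $\mathbf u\cdot\mathbf z\le6t+2$ on $\cZ^1$. Equality holds exactly when $z_{\ell_1}=1$, only $\ell_1,\ell_2,\ell_3$ have nonzero coordinates, and both constraints in \eqref{eq:resource} are tight. These conditions have a unique solution, with $z_{\ell_2}=z_{\ell_3}=\frac{2t}{2t+1}$, and it lies in $\cZ^1$. So $\cI=\{\ell_1\}$ and $\ell_{\max}=\ell_1$, which gives $\cF^1=\{\ell_1\}$.

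By \eqref{eq:key}, no instance on $m_2$ then has positive gain. Hence $w(\cF^2)=0$ and $u(\cS)=w(\cF)=2t+2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We gave a direct proof of the theorem of Gao and Easwaran that \SAR{} is a $\frac14$-approximation algorithm for $\mathbf P$. The utility of the output equals the total gain of the candidates. The optimum is at most four times that gain: once for the integral parts of the LP solutions, once for each of the two resources, and once for the gains that its tasks collected at earlier RSUs. The constant is tight, so a better guarantee requires a change to the algorithm.

\begin{thebibliography}{99}

\bibitem{gao2025local}
C.~Gao and A.~Easwaran, ``Local ratio based real-time job offloading and resource allocation in mobile edge computing,'' arXiv:2503.16794, 2025.

\bibitem{gao2025real}
C.~Gao and A.~Easwaran, ``Real-time service subscription and adaptive offloading control in vehicular edge computing,'' arXiv:2512.14002, 2025.

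\bibitem{gao2026fault}
C.~Gao, Y.~Gao, M.~Yuhas, and A.~Easwaran, ``Fault-tolerant offloading framework for real-time applications in mobile edge computing,'' arXiv:2610.26142, 2026.

\bibitem{frieze1984}
A.~M. Frieze and M.~R.~B. Clarke, ``Approximation algorithms for the $m$-dimensional 0--1 knapsack problem: Worst-case and probabilistic analyses,'' \emph{European Journal of Operational Research}, vol.~15, pp.~100--109, 1984.

\bibitem{patt2012}
B.~Patt-Shamir and D.~Rawitz, ``Vector bin packing with multiple-choice,'' \emph{Discrete Applied Mathematics}, vol.~160, pp.~1591--1600, 2012. Also arXiv:0910.5599.

\bibitem{cohen2006}
R.~Cohen, L.~Katzir, and D.~Raz, ``An efficient approximation for the generalized assignment problem,'' \emph{Information Processing Letters}, vol.~100, no.~4, pp.~162--166, 2006.

\bibitem{goundan2007}
P.~R. Goundan and A.~S. Schulz, ``Revisiting the greedy approach to submodular set function maximization,'' manuscript, Optimization Online, 2007.

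\bibitem{fisher1978}
M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey, ``An analysis of approximations for maximizing submodular set functions---II,'' \emph{Mathematical Programming Study}, vol.~8, pp.~73--87, 1978.

\bibitem{chekuri2009}
C.~Chekuri and I.~Gamzu, ``Truthful mechanisms via greedy iterative packing,'' in \emph{Proc. APPROX}, 2009. Full version: arXiv:0906.2466.

\bibitem{berman2000}
P.~Berman and B.~DasGupta, ``Multi-phase algorithms for throughput maximization for real-time scheduling,'' \emph{Journal of Combinatorial Optimization}, vol.~4, no.~3, pp.~307--323, 2000.

\bibitem{dobzinski2010}
S.~Dobzinski, N.~Nisan, and M.~Schapira, ``Approximation algorithms for combinatorial auctions with complement-free bidders,'' \emph{Mathematics of Operations Research}, vol.~35, no.~1, pp.~1--13, 2010.

\bibitem{bertsimas1997}
D.~Bertsimas and J.~N. Tsitsiklis, \emph{Introduction to Linear Optimization}. Athena Scientific, 1997.

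\end{thebibliography}

\end{document}
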